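# Fisher-Rao Gradient Flow: Optimal Convergence Rates and Dual Functional Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher-Rao gradient flows of $f$-divergences are nonlocal dynamics of probability densities that can converge at a rate independent of the target. Carrillo, Chen, Huang, Huang and Wei derived such a rate from functional inequalities, with a small implicit exponent and assuming that the flow is well posed. We remove this assumption and determine the optimal exponent. In their setting it equals $\min\{2f''(1),\,f'(1)-f'(0+),\,f'(\infty)-f'(1)\}$. More generally, we give sufficient and necessary conditions for a second divergence, with doubling growth, to decay uniformly at a prescribed rate along the flow. We also characterize all pairs of nondegenerate divergences that satisfy the dual gradient dominance condition, and we identify the best constant in the ordinary gradient dominance condition.

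## 1. Introduction

Many algorithms for sampling a positive probability density $\rho^*$ on $\mathbb R^d$ discretize an evolution of densities $\rho_t$ that tends to $\rho^*$. For the Langevin dynamics, the speed of this evolution is governed by the log-Sobolev constant of the target, which can be very small when the target has several modes. Fisher-Rao gradient flows reweight mass instead of transporting it, and their convergence involves no such constant.

This paper determines how fast these flows converge. Section 1.1 recalls what functional inequalities are known to give, Section 1.2 states our results, and Section 1.3 compares them with the literature.

### 1.1. Fisher-Rao gradient flows: Functional inequalities and rates

Let $\mathcal F$ be the class of convex $f\in C^2(0,\infty)$ with $f(1)=f'(1)=0$, and let $\mathcal F_+$ be the subclass with $f''(1)>0$. The normalization $f'(1)=0$ does not change the divergence $D_f[\rho\|\rho^*]=\int\rho^*f(\rho/\rho^*)\,d\theta$. Its Fisher-Rao gradient flow is

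$$\partial_t\rho_t=-\rho_t\Big(f'(\rho_t/\rho^*)-\mathbb E_{\rho_t}\big[f'(\rho_t/\rho^*)\big]\Big).\tag{1.1}$$

Write $u=\rho/\rho^*$. Along (1.1), a second divergence $D_g$ formally decreases at the rate

$$I_{f,g}[\rho]=\frac12\iint\rho(\theta)\rho(\theta')\big(f'(u(\theta))-f'(u(\theta'))\big)\big(g'(u(\theta))-g'(u(\theta'))\big)\,d\theta\,d\theta'\in[0,\infty].\tag{1.2}$$

Carrillo, Chen, Huang, Huang and Wei [1] proved two general results about this quantity. The first [1, Theorem 4.3] says that **gradient dominance**, $I_{f,f}\ge\alpha D_f$, holds for some $\alpha>0$ exactly when it holds, with some constant, for ratios $u$ taking two values. This fails for the Kullback–Leibler (KL) divergence.

The second [1, Theorem 5.2] is the **dual gradient dominance** inequality $I_{f,g}\ge\alpha_f(D_f+D_g)$, valid for every $f\in\mathcal F_+$ with $g(x)=(x-1)^2/x$. Here $D_g[\rho\|\rho^*]=\chi^2[\rho^*\|\rho]$. If the flow is well posed, it follows that

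$$D_f[\rho_t\|\rho^*]+\chi^2[\rho^*\|\rho_t]\le Ce^{-\lambda t}\big(D_f[\rho_0\|\rho^*]+\chi^2[\rho^*\|\rho_0]\big)\tag{1.3}$$

with $C=1$ and $\lambda=\alpha_f$. The exponent produced by that proof is at most $\delta_f^2f''(1)/(8(1+\delta_f)^2)$ for some $\delta_f<1/4$, so it is below $f''(1)/200$. Well-posedness is left open in [1].

### 1.2. Main results

Our first result makes (1.3) unconditional and identifies its best exponent. Details are in Theorems 2.2 and 5.1.

**Theorem 1.1 (informal).** *For $f\in\mathcal F_+$, the flow (1.1) has a unique global solution from every positive density. Set*

$$\Lambda_f=\min\big\{2f''(1),\ f'(1)-f'(0+),\ f'(\infty)-f'(1)\big\}.\tag{1.4}$$

*For every $\lambda<\Lambda_f$, estimate (1.3) holds with $C$ depending only on $f$ and $\lambda$. For $\lambda>\Lambda_f$ and any target, no constant $C$ works for all initial densities.*

Secondly, we explain this formula by a general principle: the nonlocal term can destroy uniform exponential convergence, but it cannot otherwise change the exponent. Let $S_t$ be the flow of the scalar equation $\dot x=-xf'(x)$. The precise statement is Theorem 4.3.

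**Theorem 1.2 (informal).** *Let $f,g\in\mathcal F_+$, with $g$ doubling at infinity. The estimate $D_g[\rho_t\|\rho^*]\le Ce^{-\lambda t}D_g[\rho_0\|\rho^*]$ holds with one constant for all solutions of (1.1) if and only if*

$$\sup_{x\ne1,\ t\ge0}\frac{e^{\lambda t}g(S_tx)}{g(x)}<\infty\qquad\text{and}\qquad\sup_{\substack{0<x<1,\ y\ge2\\ g(x)\le g(y)/y}}\ \int_x^1\frac{d\xi}{\xi\,(f'(y)-f'(\xi))}<\infty .$$

*The first condition alone is equivalent to the same estimate on sublevel sets of $D_g$. At the endpoint $\lambda=2f''(1)$ we assume that $f$ is $C^3$ near $1$.*

The second condition does not involve $\lambda$. Thus, for such $g$, a dual gradient dominance inequality with any constant improves itself to the exponent of the scalar equation.

The criterion also reaches cases where gradient dominance fails. For $f''(x)=x^{p-2}$, gradient dominance holds exactly for $p\le1/2$ [12]. We show that $D_f$ itself decays uniformly and exponentially exactly for $p<1$, with optimal exponent $\min\{2,1/(1-p)\}$.

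Thirdly, we determine which dual inequalities hold; see Theorem 3.2. This contains both existence statements of [1] recalled above.

**Theorem 1.3 (informal).** *For $f,g,h\in\mathcal F_+$, an inequality $I_{f,g}\ge\alpha D_h$ with $\alpha>0$ holds for all densities if and only if one holds for two-valued ratios. When $g=f$, the two best constants coincide.*

### 1.3. Related works

#### 1.3.1. Convergence rates

For the KL divergence, exponential convergence was proved in [10, 11] under a lower bound on $\rho_0/\rho^*$. Domingo-Enrich and Pooladian [3] used the explicit solution to obtain an expansion with leading order $e^{-2t}$. They assume that $\log\rho^*\in L^1(\rho^*)$ and that $\rho_0$ is bounded below by a multiple of a power of $\rho^*$. The exponent $2$ for the KL divergence is therefore known, and Corollary 5.4 recovers it under a second moment condition.

For power functions $f$, [1, Theorem 5.6] gives the exponent $1$ or $1/2$ for the symmetrized divergence. Mielke and Zhu [12, Theorem 4.1] give explicit gradient dominance constants for this family. They also study the flow without mass constraint, which acts pointwise by $S_t$. For recent rates when Wasserstein transport is added, see [2].

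#### 1.3.2. Well-posedness and nonlocal equations

Existence theories for spherical flows that include transport are developed in [7, 8, 9]. Mass-conserving nonlocal ordinary differential equations with bounded data are studied in [4, 5, 13].

We borrow two ideas from this literature. One is to treat the nonlocal term as a given forcing in a scalar equation, as in [4]. The other is that every convex function gives a Lyapunov functional, which appears in [4] and, for (1.1), in [1, Section 5.1]. The additional ingredient here is a set of bounds on the nonlocal term that need no pointwise control of $\rho_0/\rho^*$. The two-point test is from [1], and the supporting line argument in Section 3 is the classical duality for moment problems [6].

### 1.4. Organization of this paper

Section 2 constructs the flow and estimates its nonlocal term. Section 3 treats the functional inequalities. Section 4 proves the criterion for exponential convergence, and Section 5 computes explicit exponents. Section 6 concludes. Three lemmas are proved in Appendix A.

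## 2. Fisher-Rao Gradient Flows: Well-Posedness

Densities are measurable and positive, and need not be smooth. We write $\pi=\rho^*d\theta$, $\langle\varphi\rangle=\int\varphi\,d\pi$, $F=f'$ and $a_\pm=\max\{\pm a,0\}$. In terms of $u_t=\rho_t/\rho^*$, equation (1.1) reads

$$\partial_tu_t=u_t\big(c(t)-F(u_t)\big),\qquad c(t)=\langle u_tF(u_t)\rangle .\tag{2.1}$$

A *solution* is a jointly measurable family of positive functions $u_t$, $t\ge0$, with the following properties:

- $\langle u_t\rangle=1$ for all $t$;
- $\langle u_t|F(u_t)|\rangle$ is integrable on bounded time intervals;
- for almost every $\theta$, the map $t\mapsto u_t(\theta)$ is locally absolutely continuous on $[0,\infty)$ and satisfies (2.1).

For any locally integrable $c$, the scalar equation

$$\dot x=x\big(c(t)-F(x)\big)\tag{2.2}$$

has a unique global solution from each $x(0)>0$. Indeed, $F$ is locally Lipschitz, and its sign gives $|\log x(t)|\le|\log x(0)|+\int_0^t|c|$. In particular, trajectories of (2.2) do not cross.

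### 2.1. Dissipation of convex functionals

For convex $\varphi$, let $\varphi'$ be the left derivative and define $I_{f,\varphi}$ by (1.2). If $\varphi'$ is bounded and $\langle u|F(u)|\rangle<\infty$, expanding the product gives

$$I_{f,\varphi}=\langle u\,\varphi'(u)(F(u)-c)\rangle,\qquad c=\langle uF(u)\rangle.\tag{2.3}$$

**Lemma 2.1.** *Let $f\in\mathcal F$, and let $\varphi\ge0$ be convex with $\varphi(1)=0$. Every solution with $\langle\varphi(u_0)\rangle<\infty$ satisfies*

$$\langle\varphi(u_t)\rangle+\int_0^tI_{f,\varphi}[\rho_s]\,ds=\langle\varphi(u_0)\rangle .$$

*Proof.* For bounded $\varphi'$, use the chain rule, Fubini's theorem and (2.3). In general, set $\varphi_n(x)=\int_1^x\max\{-n,\min\{\varphi',n\}\}$. Both $\varphi_n$ and the integrand of $I_{f,\varphi_n}$ are nonnegative and increase with $n$, so monotone convergence applies. ∎

Define $P_a(t)=\langle(a-u_t)_+\rangle$ for $a\le1$ and $P_a(t)=\langle(u_t-a)_+\rangle$ for $a\ge1$. The two definitions agree at $a=1$, where they give the total variation distance $V(t):=P_1(t)\le1$. By Lemma 2.1, for almost every $t$,

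$$-\dot P_a=\langle u(F(u)-c)\mathbf 1_{u>a}\rangle=\langle u(c-F(u))\mathbf 1_{u\le a}\rangle\ge0 .\tag{2.4}$$

### 2.2. Existence and uniqueness

**Theorem 2.2.** *Let $f\in\mathcal F$. For all positive densities $\rho_0$ and $\rho^*$, the flow has exactly one solution. For each $t$, the map $\rho_0\mapsto\rho_t$ is continuous in $L^1$.*

*Proof.* **Step 1: Uniqueness.** Let $u,\tilde u$ be solutions with the same initial value and with nonlocal terms $c,\tilde c$. Put $w=\log(u/\tilde u)$ and $\Gamma(t)=\int_0^t(c-\tilde c)$. Then $\partial_t(w-\Gamma)=F(\tilde u)-F(u)$, which is nonpositive wherever $w>0$.

Suppose that $u_{t_1}\ne\tilde u_{t_1}$. Solutions are continuous in $L^1(\pi)$, so there is a last time $t_0<t_1$ at which they agree. The function $\Gamma$ attains its minimum or its maximum over $[t_0,t_1]$ at some $t>t_0$. Exchanging the solutions if necessary, assume it is the minimum.

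If $w_t(\theta)>0$, let $s\in[t_0,t)$ be the last zero of $w(\theta)$ before $t$. Then $w_t(\theta)\le\Gamma(t)-\Gamma(s)\le0$, which is absurd. Hence $u_t\le\tilde u_t$ almost everywhere. Both have mean one, so $u_t=\tilde u_t$. This contradicts the choice of $t_0$.

**Step 2: Data with finitely many values.** In this case (2.1) is a finite system with a locally Lipschitz right-hand side. The identity $\frac d{dt}\langle u\rangle=c(\langle u\rangle-1)$ shows that the mass stays equal to one. Thus $c$ is an average of the values of $F(u)$. Consequently $\min u$ does not decrease and $\max u$ does not increase, and the solution is global.

**Step 3: Passage to the limit.** Let $u^n$ be solutions with $u_0^n\to u_0$ in $L^1(\pi)$. Then $\eta(R):=\sup_n\langle(u_0^n-R)_+\rangle\to0$ as $R\to\infty$. By (2.4), $\langle u_t^n\mathbf 1_{u^n_t>R}\rangle\le2\eta(R/2)$ for $R\ge2$, so the functions $u^n_t$ are uniformly integrable.

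For large $R$ and for $r\le1/2$, both $\langle u^n_t\mathbf 1_{u_t^n\le R}\rangle$ and $\langle u_t^n\mathbf 1_{u_t^n>r}\rangle$ are at least $1/2$. Hence (2.4) gives $-\dot P_R\ge\frac12(c_n-F(R))_+$ and $-\dot P_r\ge\frac12(F(r)-c_n)_+$. Integrating,

$$\int_0^\infty(c_n-F(R))_+\,dt\le2\eta(R),\qquad\int_0^\infty(F(r)-c_n)_+\,dt\le2r .$$

So the $c_n$ are uniformly integrable on bounded intervals. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1_{\rm loc}$ to some $c$, and the primitives converge locally uniformly. We may also assume that $u_0^n\to u_0$ almost everywhere.

Let $u_t(\theta)$ solve (2.2) with this $c$ and initial value $u_0(\theta)$. Gronwall's inequality, applied to the logarithms, gives $u_t^n\to u_t$ almost everywhere. By uniform integrability the convergence holds in $L^1(\pi)$, so $\langle u_t\rangle=1$.

By (2.4) with $a=1$, we have $\langle u^n|F(u^n)|\rangle\le-2\dot V_n+3|c_n|$. Fatou's lemma then shows that $\langle u|F(u)|\rangle$ is locally integrable. Integrating (2.2) in $\theta$ and in time gives $\int_0^t(c-\langle uF(u)\rangle)\,ds=0$ for all $t$. Thus $u$ is a solution.

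Choosing $u_0^n$ with finitely many values proves existence. For arbitrary $u_0^n$, uniqueness of the limit proves continuity. ∎

### 2.3. Estimates on the nonlocal term

The next lemma drives the convergence analysis. The bound in (b) does not depend on the initial density.

**Lemma 2.3.** *For $f\in\mathcal F_+$ there are $k,K>0$, depending only on $f$, such that every solution satisfies:*

*(a) $\dot V\le-ka\,\big(V-\pi(u_t<a)\big)$ for $0<a<1$;*

*(b) $\int_0^\infty c_-\,dt\le K$;*

*(c) $\int_s^\infty c_+\,dt\le K\big(1+\int_s^\infty V\,dt\big)$ whenever $V(s)\le1/4$.*

*Proof.* Since $F$ is nondecreasing and $F'(1)>0$, there is $k>0$ with

$$-F(x)\ge k(1-x)\quad(x\le1),\qquad F(y)\ge k(1-1/y)\quad(y\ge1).\tag{2.5}$$

Choose $B$ with $x|F(x)|\le B|x-1|$ on $[1/2,2]$. Let $A_\pm=\langle uF(u)_\pm\rangle$ and $\mu=\langle u\mathbf 1_{u>1}\rangle$. Then $c=A_+-A_-$, and (2.4) gives

$$-\dot V=A_+-\mu c=(1-\mu)A_++\mu A_- .$$

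By (2.5), $A_+\ge kV$ and $A_-\ge k\langle u(1-u)_+\rangle$. Since $V\ge\langle u(1-u)_+\rangle\ge a(V-\pi(u<a))$, part (a) follows.

At a time when $c<0$, we have $-\dot V\ge A_+\ge kV$. Using (2.4) with $a=1/2$,

$$c_-\le A_-\le BV+\langle u|F(u)|\mathbf 1_{u\le1/2}\rangle\le BV-\dot P_{1/2}+\tfrac12c_- .$$

Therefore $c_-\le-(2B/k)\dot V-2\dot P_{1/2}$. This also holds when $c\ge0$, because the right side is nonnegative. Integration proves (b).

Finally, for $t\ge s$ we have $\langle u\mathbf 1_{u>2}\rangle\le2V\le1/2$. Using (2.4) with $a=2$,

$$c_+\le A_+\le BV+\langle uF(u)\mathbf 1_{u>2}\rangle\le BV-\dot P_2+\tfrac12c_+ .$$

Integration proves (c). ∎

*Remark 2.4.* For $a\le1/2$ we have $\pi(u_t<a)\le P_{2a}(0)/a\le2\pi(u_0<2a)$. Part (a) gives $\limsup_{t\to\infty}V(t)\le2\pi(u_0<2a)$. Letting $a\to0$ shows that, for $f\in\mathcal F_+$, every solution converges to $\rho^*$ in $L^1$.

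## 3. Functional Inequality: Sufficient and Necessary Conditions for Dual Gradient Dominance

We study the inequality

$$I_{f,g}[\rho]\ge\alpha\,D_h[\rho\|\rho^*].\tag{3.1}$$

Gradient dominance is the case $g=h=f$, and dual gradient dominance is the case $h=f+g$. Put $H(x,y)=(F(y)-F(x))(g'(y)-g'(x))\ge0$ and $j(x)=h(x)/|x-1|$, with $j(1)=0$.

**Condition 3.1 (two-point condition with constant $\alpha$).** *For all $0<x<1<y$,*

$$H(x,y)\ge\alpha\Big(\frac1x-\frac1y\Big)\big(j(x)+j(y)\big).$$

**Theorem 3.2.** *Let $f,g,h\in\mathcal F$ and $\alpha>0$.*

*(i) If (3.1) holds for one target and all $\rho$, then Condition 3.1 holds.*

*(ii) If $g=f$, Condition 3.1 implies (3.1) for all $\rho,\rho^*$, with the same $\alpha$.*

*(iii) If $f,g,h\in\mathcal F_+$, Condition 3.1 implies (3.1) for all $\rho,\rho^*$, with a positive constant depending only on $f,g,h,\alpha$.*

*Proof.* **Step 1: Two-valued ratios.** Since $\pi$ has no atoms, there is a ratio $u$ taking the values $x<1<y$ with probabilities

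$$p=\frac{y-1}{y-x},\qquad q=\frac{1-x}{y-x}.\tag{3.2}$$

For this ratio, $I_{f,g}=pq\,xy\,H(x,y)$ and $D_h=pq\,(y-x)(j(x)+j(y))$. So Condition 3.1 is exactly (3.1) for two-valued ratios. This proves (i).

**Step 2: The case $g=f$.** We may assume $I_{f,f}[\rho]<\infty$. Then $I_{f,f}[\rho]$ is the variance $\langle u(F(u)-c)^2\rangle$, where $c=\langle uF(u)\rangle$. Keep this $c$ fixed and put $\zeta(x)=x(F(x)-c)^2-\alpha h(x)$.

A mean square deviation from any constant is at least the variance. Step 1 therefore gives $p\zeta(x)+q\zeta(y)\ge0$, that is,

$$\frac{\zeta(x)}{x-1}\le\frac{\zeta(y)}{y-1}\qquad(x<1<y).$$

Also $\zeta(1)\ge0$. Hence there is $\ell\in\mathbb R$ with $\zeta(x)\ge\ell(x-1)$ for all $x>0$. Substituting $x=u$ and integrating proves (ii).

**Step 3: Densities far from the target.** Write $u'=u(\theta')$ and $V=\langle(u-1)_+\rangle$. Condition 3.1 extends to $x=1$ by continuity. Keeping only the pairs with $u\le1<u'$ in (1.2), together with their mirror images, we get

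$$I_{f,g}\ge\alpha\iint_{u\le1<u'}(u'-1)\big(j(u)+j(u')\big)\,d\pi\,d\pi=\alpha V\langle j(u)\mathbf 1_{u\le1}\rangle+\alpha\,\pi(u\le1)\langle h(u)\mathbf 1_{u>1}\rangle .$$

Since $j\ge h$ on $(0,1]$ and $\pi(u\le1)\ge V$, this gives

$$I_{f,g}\ge\alpha VD_h.\tag{3.3}$$

**Step 4: Densities close to the target.** Letting one of the two points tend to $1$ in Condition 3.1 gives

$$xF(x)g'(x)\ge\alpha h(x)\qquad(x>0).\tag{3.4}$$

Choose $J=[1-r,1+r]$, with $r\le1/2$, on which $f''$ and $g''$ are positive. Choose $J_0=[1-r_0,1+r_0]\subset J$ on which $|F|\le\frac12\min|F(1\pm r)|$ and $|g'|\le\frac12\min|g'(1\pm r)|$. Let $B_h(x,m)=h(x)-h(m)-h'(m)(x-m)\ge0$. We claim that for some $\gamma>0$,

$$xH(x,m)\ge\gamma B_h(x,m)\qquad(x>0,\ m\in J_0).$$

For $x\in J$, the left side is at least a positive multiple of $(x-m)^2$, and $B_h(x,m)$ is at most a multiple of it. For $x\notin J$, (3.4) gives $xH(x,m)\ge\frac14xF(x)g'(x)\ge\frac\alpha4h(x)$. Moreover $B_h(x,m)\le h(x)+C|x-1|\le C'h(x)$ there, by convexity of $h$ and $h''(1)>0$. This proves the claim.

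Now $\langle B_h(u,m)\rangle=D_h+B_h(1,m)\ge D_h$. Restricting (1.2) to $u'\in J_0$ therefore gives

$$I_{f,g}\ge\frac\gamma2\,\langle u\mathbf 1_{u\in J_0}\rangle\,D_h .$$

If $V\le r_0/4$, Markov's inequality gives $\pi(u\in J_0)\ge1/2$, and so $I_{f,g}\ge\gamma D_h/8$. Together with (3.3), this proves (iii) with the constant $\min\{\alpha r_0/4,\gamma/8\}$. ∎

*Remark 3.3.* Take $g(x)=(x-1)^2/x$ and $h=f+g$. Then $g'(y)-g'(x)\ge(1/x-1/y)/x$. By convexity and (2.5), $j(x)+j(y)\le(1+1/k)(F(y)-F(x))/x$. So Condition 3.1 holds with $\alpha=k/(k+1)$, which recovers the dual gradient dominance of [1, Theorem 5.2].

*Remark 3.4.* The dual $g(x)=xf(1/x)$, used for power functions in [1, Theorem 5.6], does not work for every $f$. The Jensen–Shannon generator $f(x)=x\log x-(1+x)\log\frac{1+x}2$ equals its own dual, and it violates (3.4) as $x\to0$.

## 4. Convergence Rate: Sufficient and Necessary Conditions

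Let $f,g\in\mathcal F_+$ and $\kappa=f''(1)$. Recall that $S_t$ is the flow of $\dot x=-xF(x)$. Each of its trajectories tends monotonically to $1$.

**Condition 4.1 (scalar decay at rate $\lambda$).** *There is $A$ such that $g(S_tx)\le Ae^{-\lambda t}g(x)$ for all $x>0$ and $t\ge0$.*

Since $g(S_tx)/g(x)\to e^{-2\kappa t}$ as $x\to1$, this condition forces $\lambda\le2\kappa$.

**Condition 4.2 (bounded waiting time).**

$$T_*:=\sup\Big\{\int_x^1\frac{d\xi}{\xi\,(F(y)-F(\xi))}\ :\ 0<x<1,\ y\ge2,\ g(x)\le\frac{g(y)}y\Big\}<\infty .$$

To interpret Condition 4.2, consider a ratio with a small value $x$ and a large value $y$. The large value contributes about $g(y)/y$ to $D_g$, and it cannot fall much until the small value has grown enough to absorb mass. The integral measures this delay. The condition bounds the delay whenever the large value dominates $D_g$.

**Theorem 4.3.** *Let $f,g\in\mathcal F_+$ and $\lambda>0$. If $\lambda=2\kappa$, assume that $f$ is $C^3$ near $1$. Consider the estimate*

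$$D_g[\rho_t\|\rho^*]\le Ce^{-\lambda t}D_g[\rho_0\|\rho^*]\qquad(t\ge0)\tag{4.1}$$

*for solutions of (1.1).*

*(i) Assume Condition 4.1. For each $M$ there is $C=C(f,g,\lambda,M)$ such that (4.1) holds for all $\rho^*,\rho_0$ with $D_g[\rho_0\|\rho^*]\le M$. If Condition 4.2 also holds, $C$ can be chosen independent of $M$.*

*(ii) Fix any target. If (4.1) holds with one $C$ for all $\rho_0$ with $D_g[\rho_0\|\rho^*]\le1$, then Condition 4.1 holds. If it holds with one $C$ for all $\rho_0$, and $g$ is doubling in the sense that $\limsup_{y\to\infty}g(2y)/g(y)<\infty$, then Condition 4.2 holds.*

Write $D(t)=\langle g(u_t)\rangle$, and let $D^-(t)$ and $D^+(t)$ be the contributions of $\{u_t<1\}$ and $\{u_t>1\}$. We always assume $D(0)<\infty$. By Lemma 2.1, $D$ is nonincreasing.

The proof uses three lemmas, proved in Appendix A. The first says that, far from $1$, the nonlocal term costs only a bounded delay.

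**Lemma 4.4.** *Let $x$ solve (2.2), let $N>0$, and let $t\ge\tau_N:=N/\min\{F(2),|F(1/2)|\}$. Suppose that either*

- *$\int_0^\infty c_-\le N$ and $x(t)\le e^{-N}/2$, or*
- *$\int_0^\infty c_+\le N$ and $x(t)\ge2e^N$.*

*Then $x(t)=S_{t'}x(0)$ for some $t'\ge t-\tau_N$.*

The second provides a Lyapunov function for moderate ratios.

**Lemma 4.5.** *Under the assumptions of Theorem 4.3 and Condition 4.1, there is a continuous, piecewise $C^1$ function $\psi\ge0$ on $(0,\infty)$ such that*

$$xF(x)\psi'(x)\ge\lambda\psi(x),\qquad\psi(x)+|x\psi'(x)-2(x-1)|\le Cg(x).$$

*Moreover, $g\le C_J\psi$ on each compact set $J\subset(0,\infty)$.*

The third controls the large ratios by the small ones.

**Lemma 4.6.** *Assume Condition 4.2, and suppose that $F(y)$ and $g(y)/y$ both tend to infinity with $y$. Let $T=3T_*+2$. For each $\varepsilon>0$ there is $\beta_0$ such that every solution satisfies*

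$$D^+(s+T)\le\varepsilon D^+(s)+2D^-(s)+\beta_0\qquad(s\ge0).$$

*Proof of Theorem 4.3.* Steps 1–4 prove (i), and Step 5 proves (ii). Constants depend only on $f,g,\lambda$ and on any indicated parameter.

**Step 1: Small ratios.** Let $b=e^{-K}/2$, with $K$ from Lemma 2.3. Apply Lemma 2.3(b), Lemma 4.4 and Condition 4.1 to each trajectory $u_t(\theta)$. For $t\ge\tau_K$ this gives

$$\langle g(u_t)\mathbf 1_{u_t\le b}\rangle\le Ce^{-\lambda t}D(0).\tag{4.2}$$

For $t\le\tau_K$, the same bound follows from $D(t)\le D(0)$.

**Step 2: Solutions with an integrable nonlocal term.** We show that

$$\int_0^\infty|c|\,dt\le N\quad\Longrightarrow\quad D(t)\le C_Ne^{-\lambda t}D(0).\tag{4.3}$$

Let $J=[e^{-N}/2,2e^N]$. Both cases of Lemma 4.4 now apply. As in Step 1, the set $\{u_t\notin J\}$ contributes at most $C_Ne^{-\lambda t}D(0)$ to $D(t)$. On $J$ we have $g\le C_N\psi$. Hence

$$D(t)\le C_N\langle\psi(u_t)\rangle+C_Ne^{-\lambda t}D(0).\tag{4.4}$$

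By Lemma 4.5, along almost every trajectory,

$$\partial_t\psi(u)=u\psi'(u)\big(c-F(u)\big)\le-\lambda\psi(u)+2c\,(u-1)+C|c|\,g(u).$$

Multiply by $e^{\lambda t}$ and integrate in time and against $\pi$. The term $2c(u-1)$ disappears by conservation of mass. Using (4.4) and $\psi\le Cg$, we find

$$e^{\lambda t}D(t)\le C_ND(0)+C_N\int_0^t|c(s)|\,e^{\lambda s}D(s)\,ds .$$

Gronwall's inequality proves (4.3).

**Step 3: Bounded initial divergence.** If $D(0)\le M$, then (4.2) gives

$$\pi(u_t<b)\le M'e^{-\lambda t}\tag{4.5}$$

with $M'=CM/g(b)$. Lemma 2.3(a) with $a=b$ then yields $V(t)\le C_{M'}e^{-\gamma t}$, where $\gamma=\frac12\min\{kb,\lambda\}$.

By Lemma 2.3(b) and (c), there are $s$ and $N$, depending only on $M'$, with $\int_s^\infty|c|\le N$. Apply (4.3) from time $s$, and use the monotonicity of $D$ on $[0,s]$. This proves (4.1) on $\{D(0)\le M\}$. The bound $D(0)\le M$ was used only through (4.5).

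**Step 4: Arbitrary initial divergence.** Assume Condition 4.2. The function $g(y)/y$ is increasing on $[1,\infty)$.

Suppose first that $g(y)/y\to\infty$ and $F(\infty)<\infty$. Then every $x<1$ is admissible in Condition 4.2 for large $y$. Also $F(y)-F(\xi)\le C|F(\xi)|$ for $\xi\le1/2$. Consequently

$$T_0:=\int_0^{1/2}\frac{d\xi}{\xi|F(\xi)|}<\infty,$$

so $S_{t'}x\ge1/2$ for all $x$ and all $t'\ge T_0$. By Lemma 4.4, $u_t>b$ almost everywhere for $t\ge\tau_K+T_0$. Thus (4.5) holds with $M'$ independent of the solution, and Step 3 finishes this case.

In the remaining cases we claim that

$$D(t)\le C_1\omega(t),\qquad\omega(t):=1+e^{-\lambda t}D(0).\tag{4.6}$$

By (4.2), $D^-(t)\le g(b)+Ce^{-\lambda t}D(0)\le C_0\omega(t)$. If $g(y)/y$ is bounded, then $D^+\le\sup_{y\ge1}g(y)/y$, and (4.6) follows.

Otherwise, apply Lemma 4.6 with $\varepsilon=e^{-\lambda T}/2$. Since $1\le\omega(s)\le e^{\lambda T}\omega(s+T)$, the quotient $Q=D^+/\omega$ satisfies

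$$Q(s+T)\le\tfrac12Q(s)+2C_0e^{\lambda T}+\beta_0 .$$

Also $Q\le e^{\lambda T}$ on $[0,T]$. So $Q$ is bounded uniformly, and (4.6) holds.

If $D(0)\le1$, Step 3 applies directly. Otherwise put $t_1=\lambda^{-1}\log D(0)$. By (4.6), $D(t)\le2C_1e^{-\lambda t}D(0)$ for $t\le t_1$, and in particular $D(t_1)\le2C_1$. Applying Step 3 from time $t_1$ with $M=2C_1$ completes the proof of (i).

**Step 5: Necessity.** Fix $x\ne1$. Let $u_0$ equal $x$ on a set of probability $\varepsilon$ and be constant elsewhere. The solution takes two values $x_\varepsilon(t)$ and $y_\varepsilon(t)$, with

$$y_\varepsilon=\frac{1-\varepsilon x_\varepsilon}{1-\varepsilon},\qquad\dot x_\varepsilon=-x_\varepsilon(1-\varepsilon x_\varepsilon)\big(F(x_\varepsilon)-F(y_\varepsilon)\big).$$

As $\varepsilon\to0$, we have $y_\varepsilon=1+O(\varepsilon)$ and $x_\varepsilon(t)\to S_tx$. Since $g(y_\varepsilon)=O(\varepsilon^2)$, it follows that $D(t)/\varepsilon\to g(S_tx)$. Dividing (4.1) by $\varepsilon$ gives Condition 4.1.

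Now let $g$ be doubling, so that $\delta:=\inf_{y\ge2}g(3y/4)/g(y)>0$. Take $x<1/4$ and $y\ge2$ with $g(x)\le g(y)/y$, and start from the two-valued ratio (3.2). Here $3/(4y)\le q\le1/y$, so $D(0)\le2g(y)/y$.

As long as the lower value $x(t)$ is at most $1/4$, the upper value is $(1-px(t))/q\ge3y/4$. During that time,

$$D(t)\ge q\,g(3y/4)\ge\tfrac38\,\delta\,D(0).$$

By (4.1), $x(t)$ therefore reaches $1/4$ within a time $T_1$ independent of $x$ and $y$. Since $c(t)\le F(y)$, we have $\dot x(t)\le x(t)(F(y)-F(x(t)))$. Hence

$$\int_x^{1/4}\frac{d\xi}{\xi\,(F(y)-F(\xi))}\le T_1 .$$

The integral over $[1/4,1]$ is at most $\log4/F(2)$, which also covers the case $x\ge1/4$. This proves Condition 4.2. ∎

## 5. Convergence Rate: Explicit Optimal Exponents

### 5.1. General $f$ with the reverse $\chi^2$ divergence as the dual

**Theorem 5.1.** *Let $f\in\mathcal F_+$, and define $\Lambda_f$ by (1.4).*

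*(i) For $0<\lambda<\Lambda_f$, estimate (1.3) holds for all $\rho_0,\rho^*$ with $C=C(f,\lambda)$.*

*(ii) The same is true for $\lambda=\Lambda_f$ if $f$ is $C^3$ near $1$ and $2f''(1)$ is strictly smaller than the other two entries of (1.4).*

*(iii) For $\lambda>\Lambda_f$ and any target, no $C$ makes (1.3) true for all $\rho_0$.*

*Proof.* Let $\phi(x)=(x-1)^2/x$. We apply Theorem 4.3 with $g=f+\phi$.

If $x<1$, $y\ge2$ and $g(x)\le g(y)/y$, then $1/x-2\le\phi(x)\le F(y)+1$. The integral in Condition 4.2 is therefore at most $\log(F(y)+3)/F(y)$. This is bounded because $F(y)\ge F(2)>0$, so Condition 4.2 holds.

For Condition 4.1, put $R(x)=xF(x)g'(x)/g(x)$. Then $g(S_tx)=g(x)\exp\big(-\int_0^tR(S_sx)\,ds\big)$. The substitution $\xi=S_sx$ shows that Condition 4.1 holds whenever

$$\int_0^\infty\frac{(\lambda-R(\xi))_+}{\xi\,|F(\xi)|}\,d\xi<\infty .\tag{5.1}$$

We examine $R$ at the three possible singularities.

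- As $x\to1$, $R(x)\to2\kappa$.
- For $x>1$, convexity gives $xg'\ge g$, so $R\ge F$.
- For $x<1$, we have $x|g'|\ge x|\phi'|\ge\phi$ and $g\le|F|+\phi$. So $R\ge(1/|F|+1/\phi)^{-1}$, and this lower bound tends to $|F(0+)|$ as $x\to0$.

If $\lambda<\Lambda_f$, the integrand in (5.1) vanishes near $0$, $1$ and $\infty$. This proves (i). In case (ii) it vanishes near $0$ and $\infty$, and it is bounded near $1$ because $R(x)=2\kappa+O(|x-1|)$.

For (iii), recall that Condition 4.1 forces $\lambda\le2\kappa$. If $F(0+)$ is finite, then $g(x)\sim1/x$ and $S_tx/x\to e^{|F(0+)|t}$ as $x\to0$. This forces $\lambda\le|F(0+)|$. If $F(\infty)$ is finite, then $g(x)\sim(F(\infty)+1)x$ and $S_tx/x\to e^{-F(\infty)t}$ as $x\to\infty$. This forces $\lambda\le F(\infty)$. ∎

*Remark 5.2.* Each entry of (1.4) can be the strict minimum. The three entries are $(2,\infty,\infty)$ for the KL divergence, $(4,2,\infty)$ for the $\chi^2$ divergence, and $(2,\infty,1)$ for the reverse KL divergence.

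### 5.2. Power divergences: Decay without gradient dominance

**Corollary 5.3.** *Let $f\in\mathcal F_+$ satisfy $f''(x)=x^{p-2}$. If $p<1$, then for all $\rho_0,\rho^*$,*

$$D_f[\rho_t\|\rho^*]\le C_p\,e^{-\lambda_pt}D_f[\rho_0\|\rho^*],\qquad\lambda_p=\min\Big\{2,\frac1{1-p}\Big\},$$

*and $\lambda_p$ cannot be increased. If $p\ge1$, no such estimate holds with a positive exponent.*

*Proof.* Take $g=f$, and let $p<1$. Then $F(x)=(1-x^{p-1})/(1-p)$. Condition 4.2 holds because $\int_0^1d\xi/(\xi(F(2)-F(\xi)))<\infty$.

In the variable $w=x^{1-p}-1$, the scalar flow is $w\mapsto e^{-t}w$. For $x>1$, $f(x)$ is comparable to the function $G(w)$ equal to $w^2$ for $w\le1$ and to $w^{1/(1-p)}$ for $w\ge1$. Since $G(w)/w^{\lambda_p}$ is nondecreasing, $G(e^{-t}w)\le e^{-\lambda_pt}G(w)$.

For $x<1$ and $t\ge1$ we have $e^{-t}w\in[-1/e,0]$, so $f(S_tx)\le Ce^{-2t}w^2\le C'e^{-2t}f(x)$. For $t\le1$, use $f(S_tx)\le f(x)$. Thus Condition 4.1 holds at the rate $\lambda_p$. The limits $x\to1$ and $x\to\infty$ exclude larger rates.

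For $p\ge1$, we have $f(0+)=1/p$ and $\int_0^{1/2}d\xi/(\xi|F(\xi)|)=\infty$. For each $t$, it follows that $S_tx\to0$ and $f(S_tx)/f(x)\to1$ as $x\to0$. So Condition 4.1 fails for every $\lambda>0$. ∎

For $p\le1/3$, this estimate is already given by [12, Theorem 4.1], with $C_p=1$. For $1/3<p\le1/2$, that theorem gives the smaller exponent $p(7-12p)/(1-p)$. For the squared Hellinger distance ($p=1/2$), the exponent thus rises from $1$ to $2$. For $1/2<p<1$ a prefactor $C_p>1$ is unavoidable, since $C_p=1$ would imply gradient dominance.

### 5.3. KL divergence: Logarithmic moments

For $q>0$, define

$$\mathcal J_q[\rho]={\rm KL}[\rho\|\rho^*]+\int_{\{\rho<\rho^*/e\}}\rho^*\Big(\log\frac{\rho^*}\rho\Big)^q\,d\theta .$$

**Corollary 5.4.** *Along the Fisher-Rao gradient flow of the KL divergence,*

$$\mathcal J_q[\rho_t]\le Ce^{-\min\{q,2\}t}\,\mathcal J_q[\rho_0],$$

*and the exponent is optimal. For $q\ge1$, $C$ depends only on $q$. For $q<1$, $C$ can be chosen uniformly on sublevel sets of $\mathcal J_q$, but not uniformly over all $\rho_0$.*

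*Proof.* Define $g\in\mathcal F_+$ by $g''(x)=x^{-1}+(1-x)_+x^{-2}(1+|\log x|)^{q-1}$. Then $g(x)\sim|\log x|^q/q$ as $x\to0$. In the variable $z=\log x$, both $g$ and the integrand of $\mathcal J_q$ (with KL generated by $x\log x-x+1$) are comparable to

$$G(z)=|z|^q\ \ (z\le-1),\qquad G(z)=z^2\ \ (|z|\le1),\qquad G(z)=ze^{z-1}\ \ (z\ge1).$$

The scalar flow is $z\mapsto e^{-t}z$. On each half-line, $G(z)/|z|^{\min\{q,2\}}$ is nondecreasing in $|z|$. So Condition 4.1 holds at the rate $\min\{q,2\}$, and the limits $z\to0$ and $z\to-\infty$ exclude larger rates.

The integral in Condition 4.2 equals $\log(1+|\log x|/\log y)$, and $g(y)/y$ is comparable to $\log y$ for $y\ge2$. So Condition 4.2 holds exactly when $q\ge1$. Since $g$ is doubling, Theorem 4.3 gives all the assertions. ∎

The case $q=1$ matches the exponent of [1, Theorem 5.6] for the symmetrized KL divergence. The range $q<1$ shows that Condition 4.2 does not follow from Condition 4.1.

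## 6. Conclusion

The Fisher-Rao gradient flow of an $f$-divergence is well posed for every positive initial density. Its dual functional inequalities are decided by two-valued ratios. Its optimal exponent is that of the scalar equation $\dot x=-xf'(x)$, and a waiting time condition decides whether the prefactor is uniform in the initial density.

Two borderline cases remain outside Theorem 4.3: the endpoint $\lambda=2f''(1)$ when $f$ is only $C^2$, and the exact uniformity criterion when $g$ is not doubling. We have also not optimized the prefactors.

## Appendix A. Lemmas for Proof of Theorem 4.3

*Proof of Lemma 4.4.* Consider the first case. While $x\le1$, we have $(\log x)^{\cdot}\ge-c_-$. A trajectory that exceeds $1/2$ at some time therefore stays above $e^{-N}/2$ afterwards. So $x\le1/2$ on $[0,t]$. In the second case, the symmetric argument gives $x\ge2$ on $[0,t]$. In both cases,

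$$t':=\int_{x(t)}^{x(0)}\frac{d\xi}{\xi F(\xi)}=\int_0^t\Big(1-\frac{c(s)}{F(x(s))}\Big)ds\ge t-\tau_N\ge0 .$$

By separation of variables, $x(t)=S_{t'}x(0)$. ∎

*Proof of Lemma 4.5.* We first define $\psi$ on a small interval $[x_-,x_+]=[1-r,1+r]$.

If $\lambda<2\kappa$, take $\psi(x)=(x-1)^2$, with $r$ so small that $2xF(x)/(x-1)\ge\lambda$ on the interval. If $\lambda=2\kappa$, take

$$\psi(x)=(x-1)^2\exp\int_1^x\Big(\frac{2\kappa}{\xi F(\xi)}-\frac2{\xi-1}\Big)d\xi .$$

The integrand is bounded because $f$ is $C^3$ near $1$, and $xF\psi'=2\kappa\psi$.

In both cases $\psi$ is comparable to $(x-1)^2$, and $x\psi'(x)=2(x-1)+O((x-1)^2)$. As $g''(1)>0$, the required inequalities hold on $[x_-,x_+]$.

Outside this interval, extend $\psi$ continuously by solving $xF\psi'=\lambda\psi$. Let $t(x)$ be the time at which $S_tx$ reaches the nearer endpoint $x_\pm$. Then $\psi(x)=e^{\lambda t(x)}\psi(x_\pm)$, while Condition 4.1 gives $g(x_\pm)\le Ae^{-\lambda t(x)}g(x)$. Hence $\psi\le Cg$.

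On this outer region $|F|$ is bounded below, so $|x\psi'|=\lambda\psi/|F|\le Cg$. Convexity of $g$ also gives $|x-1|\le Cg(x)$ there. Finally, $\psi$ is continuous and positive away from $1$, so $g\le C_J\psi$ on compact sets $J$. ∎

*Proof of Lemma 4.6.* Choose $Y_0\ge2$ with

$$F(Y_0)\ge3+4K+4TF(2),\qquad e^{-F(Y_0)/2}\le\varepsilon,$$

and set $\beta_0=g(Y_0)/Y_0$. Fix $s$ and let $\beta=\max\{\beta_0,2D^-(s)\}$. Choose $Y\ge Y_0$ with $g(Y)/Y=\beta$, and put $L=F(Y)\ge4F(2)$.

We first show that the set $E=\{t\in[s,s+T]:c(t)>L/2\}$ has measure at most $T-1$.

Let $m(s)$ be a median of $u_s$ under $\pi$, and let $m(t)$ evolve by (2.2). Trajectories do not cross, so $m(t)$ is a median of $u_t$. Markov's inequality gives $m(t)\le2$. Define

$$\Theta(x)=\int_x^2\frac{d\xi}{\xi\,(L-F(\xi))}\ge0\qquad(0<x\le2),$$

and note that $L-F\ge3L/4$ on $(0,2]$.

If $m(s)<1$, then $g(m(s))\le2D^-(s)\le g(Y)/Y$, so Condition 4.2 applies to the pair $(m(s),Y)$. In all cases, therefore, $\Theta(m(s))\le T_*+1/L$. Since $F(m)\le F(2)\le L/4$,

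$$-\frac d{dt}\Theta(m)=\frac{c-F(m)}{L-F(m)}\ge\frac13\mathbf 1_E-\frac4{3L}\big(c_-+F(2)\big).$$

Integrating over $[s,s+T]$ and using Lemma 2.3(b), we obtain

$$|E|\le3T_*+\frac{3+4K+4TF(2)}L\le T-1 .$$

Now let $\varphi(x)=(g(x)-\beta x)\mathbf 1_{x>Y}$ and $\Phi(t)=\langle\varphi(u_t)\rangle$. The function $\varphi$ is nonnegative and convex, because $g(Y)=\beta Y$ and $g'(Y)\ge\beta$. Moreover $\Phi\le D^+\le\beta+\Phi$.

By Lemma 2.1, $\Phi$ is absolutely continuous and nonincreasing. For almost every $t\in[s,s+T]\setminus E$, we have $F(u)-c\ge L/2$ on $\{u>Y\}$. For the truncations $\varphi_n$ from the proof of Lemma 2.1, formula (2.3) then gives

$$I_{f,\varphi_n}\ge\frac L2\langle u\varphi_n'(u)\rangle\ge\frac L2\langle\varphi_n(u)\rangle .$$

Letting $n\to\infty$ yields $\dot\Phi\le-L\Phi/2$ on a subset of $[s,s+T]$ of measure at least $1$. Hence $\Phi(s+T)\le e^{-L/2}\Phi(s)\le\varepsilon\Phi(s)$, and

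$$D^+(s+T)\le\beta+\varepsilon D^+(s)\le\varepsilon D^+(s)+2D^-(s)+\beta_0 .\qquad∎$$
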